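# Planted Screening cum Empirical Bayes for Feature Selection with Arbitrary Designs and Sparse Random Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature selection methods are compared by their positive selection rate and false discovery rate. We ask whether one method can be best in both respects, however the $P$ features are correlated. We consider the linear model with standard normal errors and an arbitrary design whose columns have length at most one. The coefficients are independent draws from an unknown symmetric law and are bounded by $(\ln P)^{1-\alpha}$, where $0<\alpha<1/4$ is fixed. On average $s$ of them are non-zero.

For $P^{1/2+\alpha}\le s\le P^{1-\alpha}$, we construct a single ranking which, at every selection size, contains as many causal features as any other method, up to $o_p(s)$. The other method may know the law of the coefficients. The exponent $1/2$ is sharp: for $s=o(\sqrt P)$ no ranking has this property at all sizes. Down to $s=P^\alpha$, and without symmetry, every method can still be matched by a list at most $\ln P$ times as long. These two procedures are not computationally efficient. Under the conditions of the first, a polynomial time procedure estimates the number of causal features in the leading part of any given ranking, run on a slightly perturbed response.

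**Keywords:** Arbitrary design, Empirical Bayes, False discovery rate, Feature selection, Positive selection rate, Screening, Small-n-large-P.

## 1 Introduction

In genome-wide studies and many other applications, the features affecting a response must be found among far more candidates than there are observations. The investigator has no control over the correlation between the candidates. Some are nearly duplicates, and others are nearly linear combinations of their neighbours. Theoretical guarantees usually exclude such designs through conditions of independence, incoherence or restricted eigenvalues.

Chen and Chen (2009) proposed tournament screening (TS), followed by the extended Bayes information criterion (EBIC) of Chen and Chen (2008). They called one method dominant over another when it has a higher positive selection rate (PSR) and a lower false discovery rate (FDR). Their theorem concerns independent features. Their comparisons with the LASSO and with sure independence screening (SIS; Fan and Lv, 2008) are numerical. To judge a real analysis, they held the genotypes fixed and assigned effects to randomly chosen markers. That experiment suggests a question. If effects fall at random on an arbitrary design, is there a method that dominates all others, and can its PSR and FDR be learned from the data?

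If the law of the effects is known, ranking by posterior inclusion probability is optimal (Müller et al., 2004). If it is unknown and the design is orthogonal, adaptive procedures are available; see Sun and Cai (2007) and Abraham, Castillo and Roquain (2024).

For regression, existing results restrict the design. Jin, Zhang and Zhang (2014) obtain optimal rates of selection error for sparse Gram matrices. For independent Gaussian entries, Su, Bogdan and Candès (2017) find the trade-off between the two rates for the LASSO. In that framework, Hidmi and Weinstein (2026) attain the best rule based on a given LASSO statistic, and Ahn, Lin and Mei (2022) give procedures conjectured to be near-optimal when the prior is known. Chandrasekaran, Meka and Stavropoulos (2025) allow any design with a random support, but study prediction.

The law of the effects can also be estimated. Mukherjee, Sen and Sen (2023) and Fan et al. (2023) prove consistency of maximum likelihood under conditions on the design. The former also approximate the posterior in a mean field regime. Fan et al. (2026) develop a method of moments for general designs. A consistent estimate does not by itself answer our question. The posterior probability of one feature depends on the prior of all $P$ features, and a small error in the estimated law can change that joint prior by an exponentially large factor.

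In this article we answer the question for independent, bounded, symmetric effects and normal errors of known variance, when $P^{1/2+\alpha}\le s\le P^{1-\alpha}$. Nothing is assumed about the sample size, the rank or the correlations. We add a few artificial effects to the response at random features, a step we call planting. Planting makes the likelihood ratios needed for selection learnable, and it loses asymptotically no information. The unknown law then enters the posterior probabilities only linearly, where a rough estimate suffices. Finally, on every design either such an estimate exists or no method does better than guessing. To our knowledge, no earlier procedure is known to attain the oracle PSR and FDR on all designs.

Several ingredients are borrowed. Writing a posterior quantity as a ratio of marginal densities goes back to Robbins (1956). The entropy argument in Lemma 2 adapts the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). The finite family of priors is built by moment matching, as in Ghosal and van der Vaart (2001). Estimating the prior by moments is not our idea; see Fan et al. (2026). Injecting artificial signals is common experimental practice. It is a counterpart of adding artificial null features (Wu, Boos and Stefanski, 2007; Candès et al., 2018).

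Planted screening (PS) is introduced in §2 and the dominant ranking in §3. In §4 we compare given methods in polynomial time and show where dominance is impossible. Remarks follow in §5, and the Appendix contains the proofs.

## 2 PS and its screening property

Let $X$ be any $n\times P$ matrix whose columns satisfy $\|x_j\|\le1$, and let
$$
y=X\beta+\epsilon,\qquad \epsilon\sim N(0,I_n). \tag{1}
$$
The coefficients $\beta_j$ are independent of each other and of $\epsilon$, with an unknown common law $g$. Write
$$
\mathcal S_0=\{j:\beta_j\ne0\},\qquad \pi=\Pr(\beta_j\neq0),\qquad s=P\pi .
$$
Fix $0<\alpha<1/4$ and put
$$
\ell=\ln P,\qquad B=\ell^{1-\alpha},\qquad \eta=\ell^{-\alpha/4}.
$$
We use two conditions.

**(C1)** The law $g$ is supported on $[-B,B]$, and $P^\alpha\le s\le P^{1-\alpha}$.

**(C2)** The law $g$ is symmetric, and $s\ge P^{1/2+\alpha}$.

The coefficients are on the scale of $z$-statistics, so $B$ is much larger than the Bonferroni threshold $\sqrt{2\ln P}$.

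A *method* is a set $L\subset\{1,\dots,P\}$ computed from $y$ and independent randomization. It may depend on $X$ and $g$ in any way. Its PSR is $|L\cap\mathcal S_0|/|\mathcal S_0|$ and its FDR is $|L\setminus\mathcal S_0|/|L|$, with $0/0=0$. Both are realized proportions. Throughout, $P$ is large and $C$ denotes constants depending only on $\alpha$. The symbols $O_p$ and $o_p$ are uniform in $n$, $X$, $g$ and the method.

Let $f_g$ be the marginal density of $y$, and let
$$
\mathcal T=\{\pm\eta,\pm2\eta,\dots,\pm\lceil B/\eta\rceil\eta\}.
$$
This grid has at most $\ell$ points. PS has three stages.

**Stage 1:** Put $\delta=\ell^{-5}$. Independently for each $t\in\mathcal T$, draw a count $N_t$ with $\Pr(N_t=i)=\delta(1-\delta)^i$, $i\ge0$. Draw $N_t$ features uniformly with replacement, and add $tx_j$ to the response for each feature $j$ drawn. Let $U$ be the total added and $w=y+U$. A bar over a density will denote convolution with the law of $U$.

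**Stage 2:** Let $\mathcal G$ be the set of laws on $[-B,B]$ with at most $\lceil\ell^2\rceil+1$ atoms, whose locations and weights are multiples of $P^{-3}$. Put $m=|\mathcal G|^{-1}\sum_{g'\in\mathcal G}f_{g'}$. For each $t\in\mathcal T$, compute the probability vector $r_t$ with entries
$$
r_t(j)=\frac{\bar m(w-tx_j)}{\sum_{l=1}^P\bar m(w-tx_l)}. \tag{2}
$$

**Stage 3:** Given $k$, take the $k$ features with the largest $r_t(j)$ for each $t$, and pool them into $\hat{\mathcal S}_k$. Then $k\le|\hat{\mathcal S}_k|\le k\ln P$.

Like the prior behind EBIC, the prior behind $m$ gives equal probability to models of equal size. The vector $r_t$ is the posterior law of the location of one additional effect of size $t$.

**Theorem 1:** *Assume model (1) and (C1). For every method $L$,*
$$
E\Big(|L\cap\mathcal S_0|-|\hat{\mathcal S}_{|L|}\cap\mathcal S_0|\Big)_+\le Cs\eta .
$$

In particular, if any method has PSR tending to one with $k$ features on a given design, then so does PS with at most $k\ln P$ features.

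## 3 PS cum empirical Bayes for final feature selection

To remove the factor $\ln P$, we weight each $r_t$ by the number of effects of size about $t$. Let $G$ be $P$ times the restriction of $g$ to the non-zero values, a measure of mass $s$. For $t\in\mathcal T\cup\{0\}$ put
$$
\phi_t(z)=(1-|z-t|/\eta)_+,\qquad \gamma_t=\int\phi_t\,dG .
$$
The functions $\phi_t$ sum to one on $[-B,B]$.

We estimate $G$ from ridge regression. Let $\mathcal R$ be the set of powers of $2$ in $[1/P,1]$, and let $d=\lfloor\ell^{1-\alpha/2}\rfloor$. For $\rho\in\mathcal R$ and even $r\ge2$, define
$$
V=(I+\rho XX^{\mathsf T})^{-1},\quad H=X^{\mathsf T}VX,\quad u=X^{\mathsf T}Vy,\quad v_j=x_j^{\mathsf T}V^2x_j,
$$
$$
\omega_{jr}=\sum_lH_{jl}^r,\qquad W_r=\sum_j\omega_{jr},\qquad h(\rho)=\operatorname{tr}(H)/P .
$$
For even $k\le d$, determine $\hat\kappa_k=\hat\kappa_k(\rho)$ successively by setting to zero the coefficient of $z^k$ in
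$$
\sum_{j=1}^P\exp\Big\{zu_j-\frac{v_jz^2}{2}-\sum_{r=2,4,\dots}\frac{\hat\kappa_r\omega_{jr}z^r}{r!}\Big\}. \tag{3}
$$
The $k$th equation is linear in $\hat\kappa_k$, with coefficient $-W_k/k!$. This is non-zero unless $X=0$, in which case we put $\hat G=0$.

Consider symmetric non-negative measures $\tilde G$ on the multiples of $P^{-2}$ in $[-B,B]$, and the constraints
$$
\Big|\int t^k\,d\tilde G-P\hat\kappa_k(\rho)\Big|\le P\ell^{12k}\{W_k(\rho)^{-1/2}+\rho^2\},\qquad k\text{ even},\ 2\le k\le d. \tag{4}
$$
Let $\hat\rho$ be the smallest element of $\mathcal R$ for which some $\tilde G$ of mass at most $\hat\rho P$ satisfies (4) for all $\rho\ge\hat\rho$ in $\mathcal R$. Let $\hat G$ be such a measure, found by linear programming. If there is none, or if $h(\hat\rho)<\ell^{-8}$, put $\hat G=0$. Finally set
$$
\hat\gamma_t=\int\phi_t\,d\hat G,\qquad \hat s=\sum_{t\in\mathcal T}\hat\gamma_t,\qquad \hat p=\sum_{t\in\mathcal T}\hat\gamma_tr_t .
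$$
Let $\hat L_k$ consist of the $k$ features with the largest $\hat p_j$, with ties broken by index. We compare $\hat p$ with the oracle probabilities $p_j=\Pr(j\in\mathcal S_0\mid y)$, computed under the true $g$.

**Theorem 2:** *Assume model (1), (C1) and (C2).*

*(i) There is a random $c\in[0,\pi]$ such that $\sum_j|\hat p_j+c-p_j|=O_p(s\eta)$.*

*(ii) For every method $L$,*
$$
|L\cap\mathcal S_0|=\sum_{j\in L}\hat p_j+c|L|+O_p(s\eta),\qquad
|\hat L_{|L|}\cap\mathcal S_0|\ge|L\cap\mathcal S_0|-O_p(s\eta).
$$

*(iii) Fix $0<q'<q<1$. Let $\hat k\ge 0$ be the largest $k$ with $\sum_{j\in\hat L_k}\hat p_j\ge(1-q)k$. Then $\hat L_{\hat k}$ has at most $q\hat k+O_p(s\eta)$ false discoveries. If a method $L$ has FDR at most $q'$ with probability tending to one, then*
$$
\mathrm{PSR}(\hat L_{\hat k})\ge \mathrm{PSR}(L)-o_p(1).
$$

By (ii), the ranking cut at the size of any competitor has PSR at least as high, up to $o_p(1)$. Its FDR is also at least as low, up to $o_p(1)$, provided that size is of larger order than $s\eta$. The term $c|L|$ counts features found by chance and is negligible when $|L|=o(P)$.

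The vectors $r_t$ may be averaged over repeated plantings, in the manner of the permutation aggregating of Chen and Chen (2009). Both theorems remain true, because the bound in Lemma 3 below is preserved by averaging.

## 4 Comparison studies

This section contains two theoretical studies. The first compares given methods at low computational cost. The second shows that (C2) cannot be dropped.

### Study 1

Evaluating (2) requires a sum over all models, whereas $\hat G$ takes polynomial time. The estimate $\hat G$ alone is enough to assess a given ranking method. Such a method maps a response to nested sets $L_k(\cdot)$ with $|L_k|=k$. No stability or other property is required of it.

Put $K=\lfloor\eta^{-1/4}\rfloor$. Draw features $J_1,\dots,J_K$ uniformly, and draw sizes $T_1,\dots,T_K$ from the law $(\hat\gamma_t/\hat s)_{t\in\mathcal T}$, all independently given the data. Define
$$
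y^+=y+\sum_{i=1}^KT_ix_{J_i},\qquad \hat\nu_k=\frac{\hat s}{K}\,\#\{i:J_i\in L_k(y^+)\}.
$$
If $\hat s=0$, put $y^+=y$ and $\hat\nu_k=0$.

**Theorem 3:** *Assume model (1), (C1) and (C2). For every ranking method,*
$$
\max_{k\le\eta P}\Big|\hat\nu_k-|L_k(y^+)\cap\mathcal S_0|\Big|=o_p(s).
$$
*Moreover, the laws of the curves $k\mapsto|L_k(y^+)\cap\mathcal S_0|$ and $k\mapsto|L_k(y)\cap\mathcal S_0|$, $k\le\eta P$, can be coupled so that the curves differ uniformly by $o_p(s)$.*

A fixed number of methods, such as TS, SIS and the LASSO path, can therefore play a tournament on the same $y^+$. Choose the method and the size $k\le\eta P$ that maximize $\hat\nu_k$ subject to $\hat\nu_k\ge(1-q)k$. The winner has at most $qk+o_p(s)$ false discoveries. Up to $o_p(1)$, its PSR is at least that of every competing list whose FDR is at most a fixed $q'<q$.

### Study 2

**Theorem 4:** *Let $P$ be a multiple of $4$. Let $X$ be the $P\times P$ diagonal matrix with half its diagonal entries equal to $1$ and half equal to $1/2$. Suppose that $s\to\infty$ and $s=o(\sqrt P)$. Let $g_t$ put mass $\pi/2$ at each of $\pm t$ and the rest at zero. There are constants $t_0>1$ and $c_0>0$ with the following property for large $P$. Every method that selects $P/4$ features without knowing $t$ has, under $g_1$ or under $g_{t_0}$, an expected PSR at least $c_0$ below that of a method of the same size which knows $t$.*

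Thus Theorem 2(ii) fails below $\sqrt P$ for every ranking. The threshold is the one familiar from the detection of sparse mixtures (Ingster, 1997; Donoho and Jin, 2004).

Symmetry is needed as well. Let the columns be the $n=P/2$ coordinate vectors and their negatives. Let the non-zero effects be all $+B$ or all $-B$. The two cases give the same law of $y$. If the sign is known, thresholding $x_j^{\mathsf T}y$ at $B/2$, or at $-B/2$, gives PSR tending to one and FDR tending to zero. The two resulting sets are disjoint, so no ranking can match both.

## 5 Concluding remarks

Under (C1) and (C2), correlation among the features may make selection very hard, but ignorance of the effect distribution adds nothing to the difficulty at first order. Simulation on the observed design is also justified, in a modified form: a few estimated effects are added to the observed response.

The results have limits. They use normal errors of known variance and independent bounded effects. The rates are logarithmic, and the constants are not meant for practice. A PSR tending to one is weaker than retaining every causal feature. Theorem 4 concerns long lists, and we do not know whether a dominant method exists for lists of size $O(s)$ when $s=o(\sqrt P)$.

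## Appendix

### Preliminary results

We write $\mathrm{Ent}$, $\mathrm{I}$ and $\mathrm{KL}$ for entropy, mutual information and Kullback–Leibler divergence. If $F$ is the density of a random vector with an independent $N(0,I_n)$ summand, then
$$
\|F(\cdot-a)-F\|_1\le\|a\|,\qquad a\in\mathbb R^n. \tag{5}
$$

Let $\theta$ take values in $[0,1]$, with $\theta(0)=0$. Mark each feature $j$ independently with probability $\theta(\beta_j)$, and suppose that $s_1=\int\theta\,dG\ge1$. Let $\xi$ denote the coefficients together with the marks.

**Lemma 1:** *Draw $K$ marked features $J_1,\dots,J_K$ at random without replacement, recording a failure if there are too few. Put $T_i=\beta_{J_i}$, and let $\xi^-$ be $\xi$ with these features set to zero and unmarked. Then $((J_i,T_i)_{i\le K},\xi^-)$ is within total variation $K(\pi+2s_1^{-1/2})$ of the law under which all components are independent, $J_i$ is uniform, $T_i$ has law $\theta G/s_1$, and $\xi^-$ has the law of $\xi$.*

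*Proof.* Take $K=1$, and let $N$ be the number of marks in $\xi^-$. Apart from failure, the true law has density
$$
\lambda=\frac{s_1}{(1-\pi)(N+1)}\,1\{\beta^-_{J_1}=0\}
$$
with respect to the product law. Under the product law, $N$ is binomial with mean $s_1$. The distance is therefore
$$
E(1-\lambda)_+\le\pi+E(N+1-s_1)_+/s_1\le\pi+2s_1^{-1/2}.
$$
For general $K$, repeat the step on $\xi^-$ and use the triangle inequality. ∎

The next lemma says that a small amount of side information, of any kind, hardly changes the posterior probabilities.

**Lemma 2:** *Assume (C1). Let $w=X\beta+\epsilon'$ with $\epsilon'$ independent of $\beta$. Let $A$ be any discrete random variable with $\mathrm{Ent}(A)\le2\ell^7$. Then*
$$
E\sum_j\big|\Pr(j\in\mathcal S_0\mid w,A)-\Pr(j\in\mathcal S_0\mid w)\big|\le s/\ell .
$$
*Consequently, every method $L$ satisfies*
$$
E\Big||L\cap\mathcal S_0|-\sum_{j\in L}p_j\Big|\le s/\ell. \tag{6}
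$$

*Proof.* Mark all causal features and draw $K=\lceil\ell^{10}\rceil$ of them, independently of $(w,A)$ given $\beta$. On failure put every $(J_i,T_i)=(0,0)$, with $x_0=0$. Let
$$
R_i=(J_b,T_b)_{b<i},\qquad w_i=w-\sum_{b<i}T_bx_{J_b}.
$$
By Lemma 1, $(J_i,w_i,R_i)$ is within total variation $\tau=P^{-\alpha/3}$ of $(J_1,w,R')$, where $R'$ is independent of $(J_1,w)$. Couple these triples and condition on whether they agree. This shows that the conditional entropies of the first component, given the other two, differ by at most $\tau\ln(P+1)$ plus the binary entropy of $\tau$. Since $(w_i,R_i)$ and $(w,R_i)$ determine each other,
$$
\mathrm{Ent}(J_i\mid w,R_i)\ge\mathrm{Ent}(J_1\mid w)-\ell^{-3}.
$$

The chain rule gives $\sum_{i\le K}\mathrm I(A;J_i\mid w,R_i)\le\mathrm{Ent}(A)$. Choose $i$ whose term is at most $2\ell^{-3}$. The triples $(J_i,w,A)$ and $(J_1,w,A)$ have the same law, so
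$$
\mathrm{Ent}(J_1\mid w,A)\ge\mathrm{Ent}(J_i\mid w,R_i,A)\ge\mathrm{Ent}(J_1\mid w)-3\ell^{-3}.
$$
By Pinsker's inequality, the laws of $J_1$ given $(w,A)$ and given $w$ have expected $L_1$ distance at most $\sqrt6\,\ell^{-3/2}$. Also,
$$
E\sum_{j\ge1}\big|s\Pr(J_1=j\mid\beta)-1\{j\in\mathcal S_0\}\big|\le\sqrt s+K .
$$
The quantity in the lemma is thus at most $\sqrt6\,s\ell^{-3/2}+2(\sqrt s+K)\le s/\ell$.

For (6), condition on the randomization of $L$. Let $D$ be the difference inside the absolute value, and take $w=y$ and $A=1\{D>0\}$. Then
$$
E|D|=E\{(2A-1)E(D\mid y,A)\}\le s/\ell. \qquad∎
$$

**Lemma 3:** *Assume (C1), and put $\tilde p_j=\gamma_0/P+\sum_{t\in\mathcal T}\gamma_tr_t(j)$. Then $E\|p-\tilde p\|_1\le Cs\eta$.*

*Proof.* Counting the possible atoms and weights gives $\ln|\mathcal G|\le C\ell^3$. We first find $g'\in\mathcal G$ with
$$
\|f_g-f_{g'}\|_1\le1/P. \tag{7}
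$$
Put $k=\lceil\ell^2\rceil$. By Carathéodory's theorem, some law $g''$ on $[-B,B]$ with at most $k+1$ atoms has the same first $k$ moments as $g$. Expand the shifted normal density in Hermite polynomials, the $r$th of which has absolute mean at most $\sqrt{r!}$. Changing the law of one coefficient from $g$ to $g''$ then changes the density of $y$, in $L_1$, by at most
$$
2\sum_{r>k}B^r/\sqrt{r!}\le P^{-3}.
$$
By (5), rounding the atoms and weights of $g''$ costs a further $C\ell^2P^{-3}$. Changing the $P$ coefficients one at a time gives (7).

Fix $t\in\mathcal T$ and put $F=\bar f_{g'}$. Let $F_0$ and $m_0$ be $f_{g'}$ and $m$ convolved with the planted effects of all sizes other than $t$. Since $N_t$ is geometric,
$$
F(w)=\delta F_0(w)+\frac{1-\delta}{P}\sum_jF(w-tx_j), \tag{8}
$$
and the same identity holds for $\bar m$ and $m_0$.

The $P+1$ terms of (8) define a joint density of an index in $\{0,\dots,P\}$ and $w$. Its divergence from the corresponding joint density for $\bar m$ is
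$$
\delta\,\mathrm{KL}(F_0\|m_0)+(1-\delta)\,\mathrm{KL}(F\|\bar m).
$$
The divergence between the marginals of $w$ is $\mathrm{KL}(F\|\bar m)$. Since $m\ge f_{g'}/|\mathcal G|$, each of these divergences is at most $\ln|\mathcal G|$. Subtracting, the expected divergence between the two conditional laws of the index is at most $\delta\ln|\mathcal G|\le C\ell^{-2}$.

Put
$$
\zeta_j=\frac{F(w-tx_j)}{PF(w)},\qquad \zeta'_j=\frac{\bar m(w-tx_j)}{P\bar m(w)} .
$$
Pinsker's inequality gives $\int\|\zeta-\zeta'\|_1F\le C/\ell$, and (8) gives $\int|\|\zeta\|_1-1|F\le2\delta$. Since $\|\zeta'-r_t\|_1=|\|\zeta'\|_1-1|$, it follows that $\int\|\zeta-r_t\|_1F\le C/\ell$. By (7), writing $\bar f=\bar f_g$,
$$
\sum_j\int\big|P^{-1}\bar f(w-tx_j)-r_t(j)\bar f(w)\big|\,dw\le C/\ell. \tag{9}
$$

Let $p_j^+=\Pr(j\in\mathcal S_0\mid w)$, and let $\bar f^{(j)}$ be the density of $w-\beta_jx_j$. By Bayes' formula,
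$$
p_j^+\bar f(w)=P^{-1}\int\bar f^{(j)}(w-zx_j)\,G(dz).
$$
We make three replacements, measuring each error in $L_1$ and summing over $j$.

1. Replacing $\bar f^{(j)}$ by $\bar f$ costs at most $2\pi s$.
2. Replacing $G$ by the masses $\gamma_t$ at $t\in\mathcal T\cup\{0\}$ costs at most $s\eta$, by (5).
3. Replacing $P^{-1}\bar f(w-tx_j)$ by $r_t(j)\bar f(w)$ for $t\ne0$ costs at most $Cs/\ell$, by (9).

Hence $E\|p^+-\tilde p\|_1\le Cs\eta$.

Finally, $\mathrm{Ent}(U)\le|\mathcal T|\{\ln(e/\delta)+\ell/\delta\}\le2\ell^7$, and $\Pr(j\in\mathcal S_0\mid w,U)=p_j$. Lemma 2 with $A=U$ gives $E\|p-p^+\|_1\le s/\ell$. ∎

**Lemma 4:** *Assume (C1) and that $g$ is symmetric. With probability at least $1-C\ell^{-3}$, both $G$ and its rounding toward zero to multiples of $P^{-2}$ satisfy (4) for all $\rho\in\mathcal R$ with $\rho\ge\pi$.*

*Proof.* Let $\kappa_r$ be the cumulants of $g$. The odd ones vanish. An $r$-set has at most $r^r$ ordered partitions, so the formula for cumulants in terms of moments gives
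$$
|\kappa_r|\le\pi(rB)^r,\qquad|\kappa_r-E\beta_1^r|\le\pi^2(rB)^r. \tag{10}
$$

Fix $\rho\ge\pi$ and put $\tilde x_j=V^{1/2}x_j$. Let $M_i$ be the matrix with columns $\tilde x_j^{\otimes i}$. Then $M_i^{\mathsf T}M_i$ is the $i$th entrywise power of $H$. The matrix $H$ is positive semidefinite, with $H_{jj}\le1$ and $\|H\|\le1/\rho$. Schur's product inequality therefore gives $\|M_i\|^2\le1/\rho$.

For $1\le i_1,i_2\le d$, the joint cumulant of $i_1$ copies of $u_j$ and $i_2$ copies of $u_l$ is $\langle\tilde x_j^{\otimes i_1},D_{i_1i_2}\tilde x_l^{\otimes i_2}\rangle$, where
$$
D_{i_1i_2}=\kappa_{i_1+i_2}M_{i_1}M_{i_2}^{\mathsf T}+1\{i_1=i_2=1\}V,\qquad\|D_{i_1i_2}\|\le(2dB)^{i_1+i_2}.
$$

Define the Appell polynomials $Q_{ji}$ by
$$
e^{zu_j}/Ee^{zu_j}=\sum_iQ_{ji}z^i/i!.
$$
Multiplying two such series and taking expectations yields the diagram formula (Giraitis and Surgailis, 1986). It says that $EQ_{ji}Q_{li}$ is a sum over the partitions of $i$ copies of $u_j$ and $i$ copies of $u_l$ in which every block contains both kinds. Each partition contributes the product of the joint cumulants of its blocks.

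Take real numbers $c_j$ and put $Y=\sum_jc_j\tilde x_j^{\otimes i}$. A partition contributes $\langle Y,(\bigotimes D_{i_1i_2})Y\rangle$ to $E(\sum_jc_jQ_{ji})^2$, the tensor product running over its blocks. There are at most $(2d)^{2i}$ partitions. Hence
$$
E\Big(\sum_jc_jQ_{ji}\Big)^2\le(4\ell^3)^{2i}\|Y\|^2,\qquad1\le i\le d. \tag{11}
$$

Let $i\ge0$ and $r_1,\dots,r_b\ge2$ be even, with $b\ge0$ and $2\le k=i+\sum_ar_a\le d$. Put
$$
Z(i;r)=\sum_jQ_{ji}\prod_{a\le b}\omega_{jr_a}.
$$
The tensor $\Theta_r=\sum_j\tilde x_j^{\otimes r}$ satisfies $\|\Theta_r\|^2=W_r$ and $\langle\tilde x_j^{\otimes r},\Theta_r\rangle=\omega_{jr}$. So for $c_j=\prod_a\omega_{jr_a}$, the tensor $Y$ is the contraction of $\Theta_k$ with $\bigotimes_a\Theta_{r_a}$, and $\|Y\|^2\le W_k\prod_aW_{r_a}$. The inequality
$$
|Z(i;r)|\le\ell^{4(i+b)}\Big(W_k\prod_aW_{r_a}\Big)^{1/2} \tag{12}
$$
therefore holds surely if $i=0$. If $i\ge2$, then by (11) it fails with probability at most $(4/\ell)^{2i}\ell^{-8b}$. Sum over $i$, $b$, the at most $d^b$ choices of $r$, and $\rho$. All the inequalities (12) then hold together with probability at least $1-C\ell^{-3}$.

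On this event put $\Delta_r=\hat\kappa_r-\kappa_r$. The $k$th equation from (3) reads
$$
\sum_{i,b}\frac{(-1)^b}{i!\,b!}\sum_{r_1+\dots+r_b=k-i}Z(i;r)\prod_a\frac{\Delta_{r_a}}{r_a!}=0 .
$$
The term $(i,b)=(0,1)$ equals $-\Delta_kW_k/k!$. Every other term has $i+b\ge2$ and all $r_a<k$.

Put $e_r=|\Delta_r|W_r^{1/2}/r!$ and $\Lambda=4\ell^{10}$. If $e_r\le\Lambda^{r-1}$ for all even $r<k$, then (12) gives
$$
e_k\le\sum_{i+b\ge2}\frac{\ell^{4(i+b)}d^b}{i!\,b!}\Lambda^{k-i-b}\le\Lambda^k\Big(\frac{2\ell^5}{\Lambda}\Big)^2=\Lambda^{k-1}.
$$
By induction, $|\Delta_k|\le\ell^{12k}W_k^{-1/2}$ for all even $k\le d$.

By (10), $|P\kappa_k-\int t^kdG|\le P\rho^2\ell^{2k}$. Rounding changes the $k$th moment by at most $\ell^{2k}/P\le P\rho^2\ell^{2k}$. This proves (4). ∎

Let $\rho^*$ be the smallest element of $\mathcal R$ not below $\pi$, so that $\rho^*\le2\pi$. Call the design *uninformative* if $h(\rho^*)<\ell^{-8}$.

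**Lemma 5:** *Assume (C1) and (C2). If the design is uninformative, then $E\sum_j|p_j-\pi|\le2s/\ell$. For any design, with probability at least $1-C\ell^{-3}$, one of the following holds:*

*(a) $\sum_{t\in\mathcal T}|\hat\gamma_t-\gamma_t|\le Cs\eta$;*

*(b) the design is uninformative and $\hat s\le2s/\ell$.*

*Proof.* The eigenvalues $\lambda_i$ of $\rho^*XX^{\mathsf T}$ satisfy
$$
\sum_i\lambda_i\le2s,\qquad \sum_i\frac{\lambda_i}{1+\lambda_i}\le2s\,h(\rho^*).
$$
The normal law maximizes entropy for a given covariance. Using $\ln(1+\lambda)\le\lambda/\sqrt{1+\lambda}$ and the Cauchy–Schwarz inequality, we get
$$
\mathrm I(\beta;y)\le\tfrac12\ln\det(I+\pi B^2XX^{\mathsf T})\le\tfrac12B^2\sum_i\ln(1+\lambda_i)\le sB^2h(\rho^*)^{1/2}.
$$
On the other hand, the law of $y$ given $j\in\mathcal S_0$ has density $p_jf_g/\pi$. Independence of the $\beta_j$, Pinsker's inequality and the Cauchy–Schwarz inequality give
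$$
\mathrm I(\beta;y)\ge\pi\sum_j\mathrm{KL}(p_jf_g/\pi\,\|\,f_g)\ge\frac1{2s}\Big(E\sum_j|p_j-\pi|\Big)^2 .
$$
The first assertion follows.

If $X=0$, then (b) holds. Otherwise work on the event of Lemma 4, where $\hat\rho\le\rho^*$ and $\hat G$ has mass at most $2s$. The function $h(\rho)$ decreases, while $\rho h(\rho)$ increases. If $h(\hat\rho)<\ell^{-8}$, then (b) holds with $\hat s=0$. If $h(\hat\rho)\ge\ell^{-8}$ and $h(\rho^*)<\ell^{-9}$, then $\hat\rho\le\rho^*/\ell$, and (b) holds again.

In the remaining case, both $G$ and $\hat G$ satisfy (4) at $\rho^*$, where
$$
W_k\ge\sum_jH_{jj}^k\ge P\ell^{-9k}.
$$
Their moments of orders $1$ to $d$ therefore differ by at most
$$
2\ell^{17d}(\sqrt P+4s\pi)\le sP^{-\alpha+o(1)}. \tag{13}
$$
This is the only use of the condition $s\ge P^{1/2+\alpha}$.

The function $\psi=\sum_{t\in\mathcal T}\operatorname{sign}(\hat\gamma_t-\gamma_t)\phi_t$ is bounded by one, vanishes at zero, and has Lipschitz constant at most $2/\eta$. By Jackson's theorem, a polynomial of degree at most $d$ approximates it on $[-B,B]$ within $CB/(d\eta)\le C\eta$. Removing the constant term at most doubles the error. The polynomial is bounded by $C$ on $[-1,1]$, so its Chebyshev expansion shows that its coefficients have absolute sum at most $C3^d=P^{o(1)}$. By (13),
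$$
\sum_{t\in\mathcal T}|\hat\gamma_t-\gamma_t|=\int\psi\,d(\hat G-G)\le Cs\eta+sP^{-\alpha+o(1)},
$$
which gives (a). ∎

### Proof of Theorem 1

By construction, $\hat{\mathcal S}_{|L|}$ has at least as many elements as $L$, and at least as much $r_t$-mass for every $t$. It therefore has at least as much $\tilde p$-mass. Both sets are methods. Apply (6) to each of them, and then Lemma 3. ∎

### Proof of Theorem 2

Under alternative (a) of Lemma 5, take $c=\gamma_0/P$. Each $r_t$ is a probability vector, so $\sum_j|\hat p_j+c-\tilde p_j|\le Cs\eta$, and Lemma 3 applies. Under (b), take $c=\pi$, and use $\|\hat p\|_1\le2s/\ell$ with the first assertion of Lemma 5. This proves (i).

The first statement of (ii) follows from (i) and (6). Apply it to $L$ and to $\hat L_{|L|}$. The latter maximizes the $\hat p$-mass among sets of that size, which gives the second statement.

The bound on false discoveries in (iii) follows from (ii), since $c\ge0$. Suppose that $L$ has FDR at most $q'$ with probability tending to one. Then $|L|=O_p(s)$, so (ii) gives
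$$
\sum_{j\in\hat L_{|L|}}\hat p_j\ge(1-q')|L|-O_p(s\eta).
$$
On the event $|L|\ge s\sqrt\eta$, this implies $\hat k\ge|L|$, except with probability tending to zero. The comparison then follows from (ii). On the event $|L|<s\sqrt\eta$, the PSR of $L$ is $o_p(1)$. ∎

### Proof of Theorem 3

Mark the features with $\theta=\sum_{t\in\mathcal T}\phi_t$, so that $s_1=\sum_{t\in\mathcal T}\gamma_t$. An unmarked causal feature has $|\beta_j|<\eta$. For any method $L$ and $|z|<\eta$, (5) gives
$$
\Pr(j\in L\mid\beta_j=z)\le\Pr(j\in L)+\pi+\eta .
$$
A method of size at most $\eta P$ thus contains at most $3s\eta$ unmarked causal features in expectation. This applies to $L_k(y)$ and $L_k(y^+)$ with $k=\lfloor\eta P\rfloor$. Since the lists are nested, it suffices to count marked features.

If $s_1<s\sqrt\eta$, both curves are $o_p(s)$, and so is $\hat s$ by Lemma 5. If the design is uninformative, both curves are again $o_p(s)$, by the first assertion of Lemma 5. This proves the coupling statement for such designs, and the estimation statement on alternative (b). It remains to treat alternative (a) with $s_1\ge s\sqrt\eta$.

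On (a), the laws $(\hat\gamma_t/\hat s)$ and $(\gamma_t/s_1)$ are within total variation $C\sqrt\eta$. Consider an ideal planting, independent of the data, whose sizes have the second law. The actual and ideal plantings can be coupled so that they disagree on (a) with probability at most $CK\sqrt\eta=o(1)$.

An ideal size can be generated by drawing $T$ from $\theta G/s_1$ and moving it to $t\in\mathcal T$ with probability $\phi_t(T)/\theta(T)$. The move has length at most $\eta$. By (5), omitting the moves changes the law of $(\xi,J_1,\dots,J_K,y^+)$ by at most $K\eta$. By Lemma 1, this law is therefore within $o(1)$ of that of $(\xi^-,J_1,\dots,J_K,y)$, where the $J_i$ are now a random sample of the marked features.

In the latter experiment, $\xi^-$ and $\xi$ differ in only $K$ features. This proves the coupling statement. The number of marked features is $s_1+O_p(\sqrt s)$, and sampling with or without replacement differs by $o(1)$ in total variation. Condition on $\xi$ and the ranking. The Dvoretzky–Kiefer–Wolfowitz inequality shows that
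$$
\frac{s_1}{K}\,\#\{i:J_i\in L_k\}
$$
equals the number of marked features in $L_k$, up to $o_p(s)$, uniformly in $k$. Since $|\hat s-s_1|\le Cs\eta$ on (a), the estimation statement follows. ∎

### Proof of Theorem 4

Let $a_j\in\{1,1/2\}$ be the diagonal entries, and put
$$
\Lambda_t(a,z)=e^{-t^2a^2/2}\cosh(taz).
$$
For fixed $t$, the chi-square divergence of the law of $y$ from $N(0,I)$ is at most $\{1+\pi^2\cosh(t^2)\}^P-1=o(1)$. The same holds with one coordinate omitted. Let $E_0$ denote expectation under $y\sim N(0,I)$. Conditioning on $j\in\mathcal S_0$ for each $j$, we obtain, uniformly over methods,
$$
E\,\mathrm{PSR}(L)=\frac1P\sum_jE_0\big[1\{j\in L\}\Lambda_t(a_j,y_j)\big]+o(1)=\int\chi\Lambda_t\,d\mu+o(1).
$$
Here $\mu$ is the product of the uniform law on $\{1,1/2\}$ and $N(0,1)$. The function $\chi(a,z)$ is the average of $E_0[1\{j\in L\}\mid y_j=z]$ over the $j$ with $a_j=a$. It satisfies $0\le\chi\le1$ and $\int\chi\,d\mu=1/4$.

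The variable $\Lambda_t$ has a continuous law under $\mu$. By the Neyman–Pearson lemma, the integral has an almost everywhere unique maximizer, the indicator of an upper level set $A_t$ of $\Lambda_t$. Call the maximum $v_t$. By the law of large numbers, selecting the $P/4$ largest values of $\Lambda_t(a_j,y_j)$ attains $v_t+o(1)$.

The set $A_1$ contains $\{1\}\times[z_1,z_1+1]$ for some $z_1>0$. Having measure $1/4$, it misses a part of $\{1/2\}\times\mathbb R$ of positive measure. For a large constant $t_0$ and $z\in[z_1,z_1+1]$,
$$
\Lambda_{t_0}(1,z)\le e^{t_0(z_1+1)-t_0^2/2}<e^{-t_0^2/8}\le\inf_{z'}\Lambda_{t_0}(1/2,z').
$$
Hence $A_1$ is not optimal for $t_0$, and no $\chi$ is optimal for both values of $t$.

The admissible functions $\chi$ form a weakly compact subset of $L_2(\mu)$. So for some $c_0>0$,
$$
\max_\chi\int\chi(\Lambda_1+\Lambda_{t_0})\,d\mu\le v_1+v_{t_0}-4c_0 .
$$
A method that does not know $t$ has the same $\chi$ in both cases. It therefore loses at least $2c_0-o(1)$ in one of them. ∎
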